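# On the Critical Stepsize of Stochastic Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank adaptation (LoRA) trains two factors whose product is added to a frozen weight matrix. We determine which stepsizes make plain stochastic gradient descent on these factors (LoRA-SGD) converge. A nonincreasing schedule with divergent sum, scaled by a small constant, works with high probability for every smooth, lower bounded loss with finite-variance noise if and only if it is $\mathcal O(t^{-3/4})$. For slower decay, the factors can grow just fast enough to cancel the stepsize. We construct one loss with bounded additive noise on which, for every $0<\alpha<3/4$, the stepsizes $ct^{-\alpha}$ and $cT^{-\alpha}$ leave an error floor independent of $c$ and $\alpha$, while the average gradient norm grows at least like $T^{\alpha/2}$. This happens at every rank and from the standard initialization. For a product of $L$ factors, the critical exponent is $1-1/(2L)$.

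## 1 Introduction

LoRA fine-tunes a pretrained model through an update $BA$ with $B\in\mathbb R^{m\times r}$ and $A\in\mathbb R^{r\times n}$ (Hu et al., 2022). Let $f(W)=\mathbb E_\xi F(W;\xi)$ be the loss as a function of the update, and write $V=[B;A^\top]$. The training objective is $J(V):=f(BA)$, and LoRA-SGD is the iteration

$$
V_{t+1}=V_t-\eta_tG(V_t;\xi_t),\qquad
G(V;\xi):=\begin{bmatrix}\nabla F(BA;\xi)A^\top\\ \nabla F(BA;\xi)^\top B\end{bmatrix}.\tag{1}
$$

SGD on $f$ itself tolerates a wide range of stepsizes. It converges under the Robbins–Monro conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ (Bertsekas and Tsitsiklis, 2000). Over a horizon $T$, every stepsize $T^{-\alpha}$ with $0<\alpha<1$ works (Ghadimi and Lan, 2013). These results do not cover (1), because the curvature of $J$ and the variance of $G$ both grow with $\|V\|$.

Mu and Klabjan (2026) analyzed deterministic LoRA and left the stochastic case open. Wang, Liu and Lui (2026) proved polynomial rates for two normalized methods. They also showed that heavy-tailed noise can give LoRA-SGD an infinite expected gradient norm. That example is driven by rare events, and Shou and Lei (2026) later obtained a high-probability guarantee with a horizon-dependent stepsize of order $T^{-3/4}/\log T$. This is far below the usual $T^{-1/2}$, which raises our first question.

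> **Q1.** *Which stepsize schedules make LoRA-SGD converge on every smooth loss?*

One might expect the small stepsize to be an artifact of the analysis, at least for benign noise. This leads to our second question.

> **Q2.** *Can LoRA-SGD fail on typical runs when the noise is bounded and the stepsize is arbitrarily small?*

Our contributions are as follows.

- We prove that LoRA-SGD converges with high probability at $\eta_t=c(t+1)^{-3/4}$, under finite variance alone. The guarantee holds for all horizons at once and has no logarithmic loss. Dividing the stepsize by $(1+\|V_t\|)^2$ makes every Robbins–Monro schedule converge almost surely (Section 3).

- We answer Q2 affirmatively. On one fixed loss with bounded additive noise, every exponent $0<\alpha<3/4$ leads to $\eta_t\|V_t\|^2\asymp1$, so lowering the stepsize does not lower the error floor. A refinement answers Q1 for all nonincreasing schedules: the condition $\eta_t=\mathcal O(t^{-3/4})$ is necessary and sufficient (Section 4).

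- For products of $L$ factors, we show that the critical exponent is $1-1/(2L)$ (Section 5).

**Table 1.** Bounds on $\frac1T\sum_{t<T}\|\nabla J(V_t)\|$. The last three rows hold with high probability.

| Method | Stepsize | Setting | Bound | Reference |
|---|---|---|---|---|
| LoRA-NSGDM | $T^{-7/8}$, normalized | Finite variance | $\mathcal O(T^{-1/8})$ in mean | Wang et al. |
| LoRA-SGD | Any | A heavy-tailed example | Infinite mean | Wang et al. |
| LoRA-SGD | $cT^{-3/4}/\log T$ | Smooth nonnegative sample losses | $\widetilde{\mathcal O}(T^{-1/8})$ | Shou and Lei |
| LoRA-SGD | $ct^{-3/4}$ | Finite variance | $\mathcal O(T^{-1/8})$ for all $T$ | Theorem 3.1 |
| LoRA-SGD | $ct^{-\alpha}$ or $cT^{-\alpha}$, $0<\alpha<3/4$ | An example with bounded additive noise | $\Omega(T^{\alpha/2})$ | Theorem 4.1 |

**Organization.** Section 2 fixes the setting. Sections 3 and 4 treat the two sides of the threshold, Section 5 covers deeper products, and Section 6 concludes. Related work and all proofs are in the appendices.

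## 2 Preliminaries

Norms and inner products are Euclidean or Frobenius. The samples $\xi_t$ are independent and identically distributed. We use the assumptions of Wang et al. (2026).

**Assumption 1.** The gradient $\nabla f$ is $\rho$-Lipschitz.

**Assumption 2.** We have $f\ge f_\star$ for a finite $f_\star$.

**Assumption 3.** For every $W$, we have $\mathbb E\nabla F(W;\xi)=\nabla f(W)$ and $\mathbb E\|\nabla F(W;\xi)-\nabla f(W)\|^2\le\sigma^2$.

An *instance* consists of a loss and an oracle satisfying these assumptions, together with an initialization $V_0$. We write $\Delta:=J(V_0)-f_\star$.

**Definition 2.1.** A run *converges* if $J(V_t)$ has a finite limit and $\liminf_t\|\nabla J(V_t)\|=0$. A positive sequence $(\gamma_t)$ is *safe* if, on every instance, the probability that (1) with $\eta_t=c\gamma_t$ converges tends to one as $c\downarrow0$.

The prefactor $c$ may therefore be tuned to the instance. Safety concerns only the shape of the schedule.

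## 3 LoRA-SGD converges at the critical stepsize

We first give the sufficient condition.

**Theorem 3.1.** *Under Assumptions 1–3, there is a constant $C$, depending only on $\rho,\sigma,\Delta,\|V_0\|$ and $\|\nabla f(0)\|$, with the following property. For deterministic stepsizes $0\le\eta_t\le c(t+1)^{-3/4}$, with probability at least $1-Cc$, the sequence $J(V_t)$ has a finite limit and*

$$
\sum_{t\ge0}\eta_t\|\nabla J(V_t)\|^2\le2\Delta+3.
$$

*In particular, if $\eta_t=c(t+1)^{-3/4}$, then on this event*

$$
\frac1T\sum_{t<T}\|\nabla J(V_t)\|^2\le\frac{2\Delta+3}{c\,T^{1/4}}\qquad\text{for all }T\ge1.
$$

Noise adds about $\sum_t\eta_t^2\|V_t\|^4$ to the loss. As in the deterministic analysis of Wang et al., the descent budget bounds the factors, here by $\|V_t\|^2=\mathcal O(t^{1/4})$. Inserting this bound term by term gives a harmonic series. However, a finite budget cannot saturate the bound at every time scale. A weighted Hardy inequality makes this precise and removes the logarithm.

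The restriction to $\mathcal O(t^{-3/4})$ disappears if the stepsize reacts to the factors, as it does in the deterministic rule of Mu and Klabjan (2026).

**Theorem 3.2.** *Suppose Assumptions 1–3 hold, $\gamma_t>0$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Then LoRA-SGD with $\eta_t=\gamma_t/(1+\|V_t\|)^2$ converges almost surely.*

Both theorems apply to the example of Wang et al., on which the expected loss is infinite after one step.

## 4 LoRA-SGD fails above the critical stepsize

### 4.1 The factors cancel the stepsize

We use the oracle

$$
F(W;\xi)=f(W)+\xi\langle E,W\rangle,\qquad \mathbb E\xi=0,\quad\mathbb E\xi^2=1,\quad|\xi|\le2,\tag{2}
$$

where $E$ is a fixed matrix. Taking $\xi=\pm1$ gives a data set of two examples. If $\nabla f$ is Lipschitz, this oracle also satisfies the mean-square smoothness assumption of Wang et al.

Call an initialization *standard* if $B_0=0$ and the first column of $A_0$ is nonzero. The usual Gaussian initialization is standard almost surely.

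**Theorem 4.1.** *Let $m\ge2$ and $n,r\ge1$. There are a loss $f$ with Lipschitz gradient and $\inf f=\inf J=0$, a matrix $E$, and constants $c_1,c_2>0$ with the following property. For every oracle (2), every standard initialization and every $\alpha\in(0,3/4)$, the bounds*

$$
c_1\le\eta_T\|V_T\|^2\le c_2,\qquad
\frac1T\sum_{t<T}J(V_t)\ge c_1,\qquad
\frac1T\sum_{t<T}\|\nabla J(V_t)\|\ge\frac{c_1}{\sqrt{\eta_T}}\tag{3}
$$

*hold in both of the following senses.*

1. *If $\eta_t=c(t+1)^{-\alpha}$, then with probability tending to one as $c\downarrow0$, they hold for all sufficiently large $T$.*
2. *If $\eta_t\equiv cT^{-\alpha}$ for any fixed $c>0$, they hold with probability tending to one as $T\to\infty$.*

The theorem covers the textbook exponent $1/2$ and the Robbins–Monro exponents in $(1/2,3/4)$.

The sample losses can also be made nonnegative. Take $f(W)+2+\sqrt2\sin(\langle E,W\rangle+\vartheta)$ with $\vartheta$ uniform on $[0,2\pi)$. This shifts the loss by $2$, and the iterates have the same law as under (2) with $\xi=\sqrt2\cos\vartheta$.

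We describe the construction informally. The loss depends on two entries $(x,y)$ of $BA$ and has a nearly flat valley along $y=0$. The product $BA$ moves with an effective stepsize $h\approx\eta\|V\|^2$, so noise keeps $|y|$ of order $\sqrt h$. Fine ripples in the valley walls act as friction. The friction differs between the two walls, which turns the fluctuations into a mean force of order $\sqrt h$ along the valley. The ripples are self-similar, so one loss works for all small $h$.

Moving along the valley increases $\|V\|$, which increases $h$ and hence the force. This feedback runs away after about $\eta^{-3/2}/\|V\|$ steps. A gentle slope of finite total height can deliver $\|V\|^2\approx\eta T$ within $T$ steps. The runaway therefore fits into the horizon when $\eta^4T^3\gg1$. Finally, we reverse the asymmetry at larger $|y|$, which holds $h$ between two constants.

### 4.2 The exact condition

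Adapting the slope to the schedule excludes every unbounded improvement on $t^{-3/4}$, even along a subsequence.

**Theorem 4.2.** *Let $(\gamma_t)$ be positive and nonincreasing, with $\gamma_t=\mathcal O(1/\log^2t)$ and $\limsup_t t^{3/4}\gamma_t=\infty$. For $m\ge2$ and $n,r\ge1$, there are a loss satisfying Assumptions 1 and 2 and a matrix $E$ with the following property. For every oracle (2) and every standard initialization, the probability that LoRA-SGD with $\eta_t=c\gamma_t$ converges tends to zero as $c\downarrow0$.*

A short separate argument handles schedules that decay more slowly still. Together these results answer Q1.

**Theorem 4.3.** *A positive nonincreasing sequence with $\sum\gamma_t=\infty$ is safe if and only if $\gamma_t=\mathcal O(t^{-3/4})$. If it is not safe, then on some instance the probability of convergence tends to zero as $c\downarrow0$.*

## 5 Deeper factorizations

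Let $V=(W^{(1)},\dots,W^{(L)})$ with $L\ge2$. Run SGD simultaneously on all factors of $J(V)=f(W^{(L)}\cdots W^{(1)})$.

**Theorem 5.1.** *Replace $3/4$ by $1-1/(2L)$, the rate $T^{1/4}$ by $T^{1/(2L)}$, and the squares of $\|V_T\|$ and $1+\|V_t\|$ by their $(2L-2)$-th powers. Allow all constants to depend on $L$. Then:*

1. *Theorems 3.1 and 3.2 hold for factors of any shapes.*
2. *Theorems 4.1 and 4.2 hold when $W^{(L)}\in\mathbb R^{2\times1}$ starts at zero and the other factors are scalars with a common positive initial value.*

Thus, for each fixed $\alpha\in(0,1)$, the schedule $t^{-\alpha}$ fails on some smooth loss once the factorization is deep enough.

## 6 Conclusion

We characterized the nonincreasing schedules under which LoRA-SGD converges on all smooth losses. The threshold is $t^{-3/4}$. Above it, bounded additive noise can drive factor growth that undoes the stepsize decay.

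These are worst-case statements. Our loss is nonconvex, does not attain its infimum, and has a discontinuous Hessian. Its constant $c_1$ is very small. The lower bounds concern averages and limits, and they do not exclude isolated iterates with small gradient. We leave open the thresholds for convex losses and for losses with more derivatives.

## A Related Work

**Convergence of LoRA.** The exponent in the rate of Theorem 3.1 was already known for a fixed horizon. Wang et al. (2026) obtain it for LoRA-NSGDM, and Shou and Lei (2026) obtain it up to a logarithm for LoRA-SGD on finite sums. Shou and Lei also report a finite-variance version from an anonymous manuscript, which we have not seen. Both LoRA-SGD bounds have better dependence on the failure probability than ours. Theorem 3.1 adds the infinite-horizon statement at the exact endpoint. Our main contribution is the converse in Section 4, which we have not found in earlier work.

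**SGD without global smoothness.** Patel et al. (2022) prove that SGD either approaches stationarity or escapes to infinity. Patel and Berahas (2022) construct divergent gradient descent runs under local smoothness. Nguegnang et al. (2026) prove convergence for linear networks with a regularized squared loss. Our stopping-time argument is in the style of Li et al. (2023), and Lemma B.2 is a discrete case of the inequalities of Bradley (1978).

**Lower bounds and noise-induced drift.** Drori and Shamir (2020) prove lower bounds for SGD with instances built for a given horizon. Fazla et al. (2026) use a gently sloped travel coordinate to reach a region of large variance, and our slope plays a similar role. Rectified fluctuations are the principle of Brownian motors (Reimann, 2002), and Li et al. (2022) describe the drift of SGD along a manifold of minimizers. We also borrow friction from fine ripples (Abeyaratne et al., 1996), perturbed test functions (Kushner, 1984), and the balancing effect of noise on the factors (Ziyin et al., 2024).

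## B Auxiliary Lemmas

Except in Appendix D.7, we work at general depth $L\ge2$ and put $p=2L-2$. This proves Theorem 5.1, and LoRA is the case $L=2$. We write $\mathcal F_t$ for the $\sigma$-field generated by $\xi_0,\dots,\xi_{t-1}$. The letters $C$ and $\kappa$ denote large and small positive constants that may change between lines.

**Lemma B.1.** *Under Assumptions 1 and 3, $G$ is unbiased for $\nabla J$. There is a constant $K$ such that, whenever $1+\|U\|\le R$ and $1+\|V\|\le R$,*

$$
\|\nabla J(V)-\nabla J(U)\|\le KR^p\|V-U\|,\qquad \mathbb E\|G(V;\xi)-\nabla J(V)\|^2\le KR^p.
$$

*Proof.* Let $\Pi$ be the product map, so that $G(V;\xi)=D\Pi(V)^*\nabla F(\Pi(V);\xi)$. On the given ball, $D\Pi=\mathcal O(R^{L-1})$, $D^2\Pi=\mathcal O(R^{L-2})$ and $\nabla f\circ\Pi=\mathcal O(R^L)$. The claims follow from the product rule and Assumption 3. ∎

**Lemma B.2.** *Let $\beta=1/(2L)$ and $0\le\eta_t\le c(t+1)^{\beta-1}$. If $u_t\ge0$ and $\sum_t\eta_tu_t^2\le Q$, then*

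$$
\sum_t\eta_t^2\Big(\sum_{s<t}\eta_su_s\Big)^{2p}\le C_Lc^{p+2}Q^p.
$$

*Proof.* Put $P_t=\sum_{s<t}\eta_su_s$. Cauchy–Schwarz, with two choices of weights, gives

$$
P_t^2\le CcQt^\beta,\qquad P_t^2\le Cct^{\beta/2}\sum_{s<t}(s+1)^{\beta/2}\eta_su_s^2.
$$

Use the first bound $p-1$ times and the second once. Since $(p+2)\beta=1$, for $t\ge1$ we get

$$
\eta_t^2P_t^{2p}\le Cc^{p+2}Q^{p-1}t^{-1-\beta/2}\sum_{s<t}(s+1)^{\beta/2}\eta_su_s^2.
$$

Sum over $t$ and use $\sum_{t>s}t^{-1-\beta/2}\le C(s+1)^{-\beta/2}$. ∎

**Lemma B.3.** *Let $d_t$ be $\mathcal F_{t+1}$-measurable, and let $\underline d_t,\overline d_t$ be $\mathcal F_t$-measurable. Suppose that*

$$
|d_t|\le\overline d_t,\qquad\mathbb E[d_t\mid\mathcal F_t]\ge\underline d_t\ge\Lambda_t\overline d_t^{\,2},
$$

*where $\Lambda_t>0$ is deterministic and nondecreasing. For $H\le\infty$, with probability at least $1-\sum_{s<H}e^{-\Lambda_s}$,*

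$$
\sum_{s\le i<t}d_i\ge\frac12\sum_{s\le i<t}\underline d_i-1\qquad\text{for all finite }s\le t\le H.
$$

*Proof.* Fix $s$. For $i\ge s$, Hoeffding's lemma gives $\mathbb E[e^{-\Lambda_sd_i}\mid\mathcal F_i]\le e^{-\Lambda_s\underline d_i/2}$. Hence $\exp(-\Lambda_s\sum_{s\le i<t}(d_i-\underline d_i/2))$ is a nonnegative supermartingale starting at one. It reaches $e^{\Lambda_s}$ with probability at most $e^{-\Lambda_s}$. Take a union bound over $s$. ∎

## C Proof of Section 3

Write $g_t=\nabla J(V_t)$, $Z_t=G(V_t;\xi_t)-g_t$ and $e_t=\eta_t\|g_t\|^2$.

### C.1 Proof of Theorem 3.1

By enlarging $C$, we may assume that $c$ is small. Set

$$
Q=2\Delta+3,\qquad R_t=1+\|V_0\|+\sum_{s<t}\eta_s\|g_s\|.
$$

Let $t_\star$ be the first $t$ with $\sum_{s\le t}e_s>Q$ or $1+\|V_t\|>2R_t$. Then $\{t<t_\star\}\in\mathcal F_t$. Lemma B.2 with $u_t=\|g_t\|\mathbf 1\{t<t_\star\}$ gives, on every path,

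$$
\sum_{t\le t_\star}\eta_t^2R_t^{2p}\le Cc^2,\qquad\text{and hence}\qquad\eta_tR_t^p\le Cc\quad(t\le t_\star).
$$

By Lemma B.1,

$$
\mathbb E\sum_{t<t_\star}\eta_t^2R_t^p\|Z_t\|^2\le Cc^2,\qquad
\mathbb E\sum_{t<t_\star}\eta_t^2\langle g_t,Z_t\rangle^2\le C\,\mathbb E\sum_{t<t_\star}e_t\eta_tR_t^p\le Cc.
$$

The martingales $\sum\eta_tZ_t$ and $\sum\eta_t\langle g_t,Z_t\rangle$, stopped at $t_\star$, are therefore bounded in $L^2$ and converge. By the inequalities of Doob and Markov, with probability at least $1-Cc$ both stay bounded by $1/2$ and

$$
K4^p\sum_{t<t_\star}\eta_t^2R_t^p\|Z_t\|^2\le\tfrac12.
$$

We work on this event. For $t\le t_\star$ we have $1+\|V_t\|\le R_t+1/2\le2R_t$. For $t<t_\star$ we also have $R_{t+1}\le R_t+\sqrt{\eta_tQ}\le2R_t$. Lemma B.1 with $R=4R_t$ now gives, for $t<t_\star$,

$$
\big|J(V_{t+1})-J(V_t)+e_t+\eta_t\langle g_t,Z_t\rangle\big|\le\tfrac12e_t+K4^p\eta_t^2R_t^p\|Z_t\|^2.\tag{4}
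$$

Summing yields $J(V_t)-f_\star+\frac12\sum_{s<t}e_s\le\Delta+1$ for $t\le t_\star$.

Suppose $t=t_\star$ is finite. Moving a distance $R_t^{-p/2}$ from $V_t$ along $-g_t$ cannot take $J$ below $f_\star$. Thus $R_t^{-p/2}\|g_t\|\le\Delta+1+K3^p$, which gives $e_t\le C\eta_tR_t^p\le1$. Then $\sum_{s\le t}e_s\le Q$, so neither stopping condition holds, a contradiction.

Hence $t_\star=\infty$ and $\sum e_t\le Q$. Summing (4) also shows that $J(V_t)$ converges. ∎

### C.2 Proof of Theorem 3.2

Now let $R_t=1+\|V_t\|$, so that $\eta_tR_t^p=\gamma_t$. By Lemma B.1, $\mathbb E\sum\eta_t^2R_t^p\|Z_t\|^2\le K\sum\gamma_t^2$. Almost surely this sum is finite and $\sum\eta_tZ_t$ converges. Since $\eta_t\|g_t\|\le C\gamma_tR_t$, eventually $R_{t+1}\le2R_t$ and (4) holds.

Put $Q_t=1+\sum_{s\le t}e_s$. The martingale $\sum\eta_t\langle g_t,Z_t\rangle/Q_t$ converges, because its conditional variances sum to at most $C\sum e_t/Q_t^2\le C$.

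If $Q_t\to\infty$, Kronecker's lemma gives $\sum_{s\le t}\eta_s\langle g_s,Z_s\rangle=o(Q_t)$. Then (4) forces $J(V_t)\to-\infty$, which is impossible. So $\sum e_t<\infty$. By Abel's test, $\sum\eta_t\langle g_t,Z_t\rangle$ converges, and by (4) so does $J(V_t)$.

If $\sum\eta_t$ were finite, Cauchy–Schwarz would give $\sum\eta_t\|g_t\|<\infty$. The iterates would be bounded, and then $\sum\gamma_t<\infty$. Hence $\sum\eta_t=\infty$ and $\liminf\|g_t\|=0$. ∎

## D Proof of Section 4

We choose four constants in order: a small $\delta$, then $N=10^{10}L^2\delta^{-4}$, then a small $y_\star$, and finally a large $R$. Each depends only on $L$ and the earlier ones. We put

$$
\tau_-=y_\star/12,\qquad\tau_+=64y_\star.
$$

### D.1 Construction of the loss

In Appendices D.1 and D.2, constants hidden in $\mathcal O(\cdot)$ depend only on $L$ and on two fixed smooth functions $\omega$ and $\phi$.

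**The slope.** Given numbers $\lambda_j\ge1$, let

$$
w(x)=\sum_{j\ge1}\frac{(1+|x|)^{1/L-1}}{j^2\lambda_j}\,e^{-|x|/\lambda_j^L}.
$$

For every choice of $(\lambda_j)$, this function is $4$-Lipschitz, $0<w(x)\le2(1+|x|)^{-1/2}$, and $\int_{\mathbb R}w\le4L$.

**The ripples.** Fix $\omega\in C_c^\infty((1/2,2))$ with $\sum_{i\in\mathbb Z}\omega(2^i|y|)^2=2$ for $y\ne0$. For $y\neq0$ define

$$
\theta(u,y)=\sum_{i\in\mathbb Z}\omega(2^i|y|)\cos(2^iu),\qquad
\Theta_1=\int_0^u\theta(u',y)\,du',\qquad\Theta_2=\int_0^u\big(\theta(u',y)^2-1\big)\,du'.
$$

For $1\le|y|\le2$, both integrands are $4\pi$-periodic with mean zero, so $\Theta_1$ and $\Theta_2$ are periodic in $u$. Also $\Theta_i(2u,2y)=2\Theta_i(u,y)$. Hence their derivatives of order $l$, for $0\le l\le3$, are $\mathcal O(|y|^{1-l})$.

Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $[-1,1]$ and $1$ outside $[-2,2]$. Let

$$
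\varsigma(y)=1-2\phi(y/y_\star),\qquad\zeta(y)=\sqrt{2+\varsigma(y)\operatorname{sgn}y}.
$$

For $y\neq0$ we have $\zeta^{(l)}(y)=\mathcal O(|y|^{-l})$, uniformly in $y_\star$.

**The loss and the oracle.** For $X=(x,y)$, put $u=\delta^{-4}(y+x/N)$ and $v=(N/L,-1)$. Define

$$
f(X)=\int_x^\infty w+\frac{y^2}2+\delta^5y\,\zeta(y)\,\Theta_1(u,y),\qquad F(X;\xi)=f(X)+\xi\langle v,X\rangle,
$$

where the last term of $f$ is zero at $y=0$. That term has a bounded Hessian off the axis $y=0$, and its gradient tends to zero uniformly at the axis. So $\nabla f$ is Lipschitz. Moreover,

$$
\partial_xf=-w+\delta y\zeta\theta/N,\qquad\partial_yf=y(1+\delta\zeta\theta)+\mathcal O(\delta^5|y|).\tag{5}
$$

For small $\delta$ it follows that

$$
\frac12\le\frac{\partial_yf}{y}\le\frac32\quad(y\neq0),\qquad\frac{y^2}4\le f(X)-\int_x^\infty w\le y^2.\tag{6}
$$

In particular, $\inf f=0$.

### D.2 The drift along the valley

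For $\tau>0$ and $M=\operatorname{diag}(\mu,1)$ with $|\mu-L|\le\delta^4$, let

$$
\mathcal L\Psi=-\langle M\nabla f,\nabla\Psi\rangle+\tfrac12\tau^2\nabla^2\Psi[Mv,Mv].
$$

This operator describes SGD on $f$ with preconditioner $M$ and stepsize $\tau^2$. The next lemma gives two corrections of the coordinate $x$ whose drifts have a definite sign.

**Lemma D.1.** *Let $\delta$ be small and $\kappa_0=L\delta^2/(32N)$. There are smooth functions $\Psi^\pm_\tau$ on $\mathbb R^2$, independent of $\mu$, such that*

$$
\begin{aligned}
\mathcal L\Psi_\tau^+&\ge\kappa_0(\tau+|y|)+w(x)&&\text{if }\tau\le\tau_-,\\
-\mathcal L\Psi_\tau^-&\ge\kappa_0(\tau+|y|)-2Lw(x)&&\text{if }\tau\ge\tau_+.
\end{aligned}
$$

*For all $\tau>0$, with $C$ independent of $y_\star$, they satisfy*

$$
|\Psi^\pm_\tau-x|\le C(\tau+|y|),\qquad|\partial_\tau\Psi^\pm_\tau|\le C,\qquad\|\nabla^l\Psi^\pm_\tau\|\le C\tau^{1-l}\quad(l=1,2,3).\tag{7}
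$$

*Proof.* Define

$$
\chi(u,y)=\phi\Big(\frac y{\delta^2\tau}\Big)\big(-\delta\zeta\Theta_1+\delta^2\zeta^2\Theta_2\big),\qquad
q(y)=\tfrac12\sqrt{\tau^2+y^2}-3\sqrt{144\tau^2+y^2},
$$

$$
\Psi^\pm_\tau=x+\frac LN\big(\delta^4\chi+2\delta^2y\pm\delta^2q\big).
$$

The derivatives of $\chi$ of order $l$ in $(u,y)$ are $\mathcal O(\delta|y|^{1-l})$ and vanish for $|y|\le\delta^2\tau$. The function $q$ is homogeneous of degree one in $(\tau,y)$. These facts, and differentiation of the cutoff in $\tau$, give (7). We also have

$$
\partial_x\Psi^\pm_\tau=1+\frac{L\chi_u}{N^2},\qquad\partial_y\Psi^\pm_\tau=\frac LN\big(\chi_u+\delta^4\chi_y+2\delta^2\pm\delta^2q'\big).
$$

Below, $\mathcal E$ denotes any quantity that is $\mathcal O(\delta^3(\tau+|y|))$. The cutoff in $\chi$ equals one for $|y|\ge2\delta^2\tau$, so

$$
y\chi_u=y\big(-\delta\zeta\theta+\delta^2\zeta^2(\theta^2-1)\big)+\mathcal E.
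$$

Also $\mu\,\partial_x\Psi^\pm_\tau=L(1+\mathcal O(\delta^3))$. The vector $Mv$ changes $y$ by $-1$ and $u$ by $\delta^{-4}(\mu/L-1)\in[-1,1]$. With (5), the three terms of $\mathcal L\Psi^\pm_\tau$ are

$$
\begin{aligned}
-\mu\,\partial_xf\,\partial_x\Psi^\pm_\tau&=\mu w\,\partial_x\Psi^\pm_\tau+\tfrac LN\big(-\delta y\zeta\theta+\mathcal E\big),\\
-\partial_yf\,\partial_y\Psi^\pm_\tau&=\tfrac LN\big(\delta y\zeta\theta+\delta^2(\zeta^2-2)y\mp\delta^2yq'+\mathcal E\big),\\
\tfrac12\tau^2\nabla^2\Psi^\pm_\tau[Mv,Mv]&=\tfrac LN\big(\pm\tfrac12\delta^2\tau^2q''+\mathcal E\big).
\end{aligned}
$$

Put $\mathcal Aq=-yq'+\tau^2q''/2$. Since $(\zeta^2-2)y=\varsigma|y|$, adding the three lines gives

$$
\mathcal L\Psi^\pm_\tau=\mu w\,\partial_x\Psi^\pm_\tau+\frac{L\delta^2}N\Big(\varsigma|y|\pm\mathcal Aq+\mathcal O\big(\delta(\tau+|y|)\big)\Big).\tag{8}
$$

By the inequality $(1+z^2)^{-3/2}\ge1-|z|$, the first term of $q$ contributes at least $\tau/4-3|y|/4$ to $\mathcal Aq$. The second contributes at least $2|y|\mathbf 1\{|y|\ge12\tau\}-\tau/8$. Therefore

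$$
|y|+\mathcal Aq\ge\tfrac18(\tau+|y|)+2|y|\,\mathbf 1\{|y|\ge12\tau\}.
$$

If $\tau\le\tau_-$, then $\varsigma=1$ on $|y|\le12\tau$, and so $\varsigma|y|+\mathcal Aq\ge(\tau+|y|)/8$. If $\tau\ge\tau_+$, the bound $-\varsigma|y|\ge|y|-4y_\star$ gives $-\varsigma|y|+\mathcal Aq\ge(\tau+|y|)/16$. For small $\delta$ we have $\mu\,\partial_x\Psi^\pm_\tau\in[1,2L]$, and (8) proves both claims. ∎

### D.3 One step of the factor iteration

Consider a vector factor $b\in\mathbb R^2$ and $L-1$ equal scalar factors $a$, so that $X=a^{L-1}b$. With $g=\nabla f(X)+\xi v$, one SGD step is

$$
a'=a-\eta a^{L-2}\langle b,g\rangle,\qquad b'=b-\eta a^{L-1}g.\tag{9}
$$

For LoRA with general $m,n,r$, let the loss and oracle act on $X=(W_{11},W_{21})$. Write the first column of $A_0$ as $a_0z$, with $a_0>0$ and $\|z\|=1$. By induction, the first column of $A_t$ is $a_tz$, its other columns are constant, and $B_t$ is $b_tz^\top$ padded with zero rows. Here $(a_t,b_t)$ follows (9) with $L=2$ and $b_0=0$. It therefore suffices to study (9).

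Define

$$
h=\eta a^{2L-2},\qquad\tau=\sqrt h,\qquad\nu=h/a^L,\qquad k=b/a=X/a^L,\qquad D=\|b\|^2-a^2.
$$

Call a state *good* if

$$
a\ge R,\qquad x>0,\qquad|y|\le5,\qquad|D|\le\delta^4a^2/L,\qquad\tau\le9\tau_+.
$$

**Lemma D.2.** *For small $y_\star$ and large $R$, the following hold at every good state.*

1. *We have $(a'/a)^L\in[0.9,1.1]$, $x'>0$ and $|y'|\le5$. If $|\xi|\ge1/2$, then $|y|+|y'|\ge h/4$.*
2. *Let $\tau'=\sqrt\eta\,(a')^{L-1}$ and $d^\pm=\pm\big(\log\Psi^\pm_{\tau'}(X')-\log\Psi^\pm_\tau(X)\big)$. Then $|d^\pm|\le C\nu$. Moreover $\mathbb Ed^+\ge\kappa\nu(\tau+w(x))$ if $\tau\le\tau_-$, and the same bound holds for $\mathbb Ed^-$ if $\tau\ge\tau_+$.*
3. *We have $|D'-D|\le C\eta h$. If $D\le0$, then $D'\ge D$. If $D\ge a^2/N$, then $\mathbb E[D-D']\ge\eta h$.*

*Proof.* Hidden constants may now depend on $\delta$ and $N$, but not on $y_\star$ or $R$. At a good state, $g$ and $k$ are bounded, $|k_2|\le|y|/R$, and $\nu\le h/R$. Put $\mu=1+(L-1)\|k\|^2$, so that $|\mu-L|\le\delta^4$. From (9),

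$$
\begin{aligned}
X'&=(1-\nu\langle k,g\rangle)^{L-1}(X-hg)\\
&=X-h\big(I+(L-1)kk^\top\big)g+\mathcal O(h\nu)
=X-hMg+\mathcal O\big(h(\tau+|y|)/R\big).
\end{aligned}\tag{10}
$$

*Part 1.* We have $a'/a=1+\mathcal O(\nu)$ and $x'=x+\mathcal O(h)$, where $x\ge a^L/2$. By (10), $y'=y-h\partial_yf+h\xi$ up to an error of at most $h/4$. By (6), $|y-h\partial_yf|\le(1-h/2)|y|$. All the claims follow.

*Part 2.* By (7), both before and after the step,

$$
\Psi^\pm_{\bar\tau}(X)/a^L\in[0.9,1.1]\qquad\text{for all }\bar\tau\in(0,1].\tag{11}
$$

Since $\tau'-\tau=\mathcal O(h\tau/R)$, replacing $(\tau',X')$ by $(\tau,X-hMg)$ changes $\Psi^\pm$ by $\mathcal O(h(\tau+|y|)/R)$. Expand to second order around $X$. By (7), the remainder is $\mathcal O(h^3/\tau^2)=\mathcal O(h\tau^2)$. The Hessian term in the direction $hM\nabla f$ is $\mathcal O(h\tau(|y|+w))$. Hence

$$
\mathbb E\Psi^\pm_{\tau'}(X')-\Psi^\pm_\tau(X)=h\,\mathcal L\Psi^\pm_\tau+\mathcal O\big(h(\tau+R^{-1})(\tau+|y|+w)\big).
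$$

For large $R$ we have $w(x)\le\kappa_0\tau_+/(8L)$. Lemma D.1 then gives $\pm\mathcal L\Psi^\pm_\tau\ge\frac12\kappa_0(\tau+|y|+w)$ in the respective ranges of $\tau$. Since $\tau\le576y_\star$, the error term costs at most half of this when $y_\star$ and $1/R$ are small.

The increment of $\Psi^\pm$ is $\mathcal O(h)$. By (11), taking logarithms divides it by $\Psi^\pm_\tau(X)\asymp a^L$ and adds an error $\mathcal O(\nu^2)=\mathcal O(\nu\tau/R)$. This proves Part 2.

*Part 3.* By (9), $D'-D=\eta h(\|g\|^2-\langle k,g\rangle^2)$. This gives the first two claims, because $D\le0$ means $\|k\|\le1$. If $\|k\|^2\ge1+1/N$, then

$$
\mathbb E\big[\|g\|^2-\langle k,g\rangle^2\big]\le\|\nabla f\|^2+\|v\|^2-\langle k,v\rangle^2\le101-\frac N{L^2}+\mathcal O(1/R)\le-1.\qquad∎
$$

### D.4 Control of the trajectory

Call a time interval *cold* if $\tau_i\le\tau_-$ throughout it, and *hot* if $\tau_i\ge\tau_+$ throughout it.

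**Proposition D.3.** *Fix $a_0>0$ and $b_0=0$. There is a number $S$ with the following property. Let $(\eta_t)$ be positive and nonincreasing with divergent sum. Let $t_0$ be the first index with $\sum_{s<t_0}\eta_s\ge S$, and let $t_0\le H\le\infty$. With probability at least*

$$
1-o(1)-3\sum_{s<H}e^{-\kappa/\sqrt{\eta_s}},\tag{12}
$$

*where $o(1)$ tends to zero with $\eta_0$, the following hold for all finite $t_0\le s\le t\le H$.*

1. *The state at time $t$ is good, and $a_t\ge10^{-5}a_s$.*
2. *If $[s,t)$ is cold, then $L\log(a_t/a_s)\ge\kappa\sum_{s\le i<t}\nu_i(\tau_i+w(x_i))-2$.*
3. *If $[s,t)$ is cold, then $t-s\le C\big(j^2\lambda_j^2\eta_t^{-1}+\lambda_j^{3-2L}\eta_t^{-3/2}\big)$ for every $j$.*

*Proof.* **Step 1: reaching a good state.** Let $R'=10^5\max\{R,\delta^{-2}\sqrt{2L(a_0^2+2)}\}$. Without noise, (9) is the Euler scheme of a locally Lipschitz differential equation. Its solution from $(a_0,0)$ keeps $y=0$ and $D=-a_0^2$. The first coordinate of $b$ has speed $a^{L-1}w(x)>0$. So $a$ reaches $R'+1$ at a finite time, which we call $S$.

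Stop the iteration if it leaves the unit neighborhood of this arc. Before $t_0$, the accumulated noise is a martingale with variance $\mathcal O(\eta_0)$, and the discretization error is $\mathcal O(\eta_0)$. By the inequalities of Doob and Grönwall, $(a_{t_0},b_{t_0})$ tends in probability to the end of the arc as $\eta_0\to0$, uniformly over schedules. Thus, with probability $1-o(1)$, the state at $t_0$ is good and

$$
a_{t_0}\ge R',\qquad\tau_{t_0}<\tau_-,\qquad-a_0^2-1\le D_{t_0}\le0.
$$

**Step 2: concentration.** Apply Lemma B.3 to $d_t^+$, $d_t^-$ and $D_t-D_{t+1}$. Set each increment to zero unless the state is good and the corresponding expectation bound in Lemma D.2 applies. We may take $\Lambda_t=\kappa/\sqrt{\eta_t}$, because $\tau/\nu=a/\sqrt\eta$ and $\eta h\le\sqrt\eta$. This accounts for the sum in (12).

The sums of $d_i^\pm$ telescope, apart from the change from $\eta_i$ to $\eta_{i+1}$. By (7) and (11), this change moves $\log\Psi^\pm$ by at most $C(\sqrt{\eta_i}-\sqrt{\eta_{i+1}})$. The total is at most $C\sqrt{\eta_0}\le1/2$. Using (11) at both ends, we obtain the following on every interval $[s,t)$ of good states:

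- if it is cold, Part 2 holds;
- if it is hot, then $L\log(a_t/a_s)\le2$;
- if $D_i\ge a_i^2/N$ throughout it, then $D_t\le D_s+1$.

**Step 3: all states are good.** Suppose the states in $[t_0,t)$ are good. Lemma D.2 gives $x_t>0$ and $|y_t|\le5$.

Let $i<t$ be the last time with $\tau_i<\tau_+$. Then $[i+1,t)$ is hot, so $\tau_t\le1.1e^2\tau_+\le9\tau_+$.

Fix $s\in[t_0,t]$. If $[s,t)$ is cold, then $a_t\ge a_s/e$. Otherwise, let $i\in[s,t)$ be the last time with $\tau_i>\tau_-$. Since $[i+1,t)$ is cold and $\eta_i\le\eta_s$,

$$
a_t^{L-1}\ge\frac{a_i^{L-1}}9\ge\frac{\tau_-}{9\tau_s}a_s^{L-1}\ge\frac{\tau_-}{81\tau_+}a_s^{L-1}\ge10^{-5}a_s^{L-1}.
$$

In both cases $a_t\ge10^{-5}a_s$. In particular, $a_t\ge10^{-5}R'\ge R$.

For small $\eta_0$, each step changes $D$ by at most one. Since $D$ cannot decrease while it is nonpositive, $D_t\ge-a_0^2-1$. Let $s\le t$ be the last time with $D_s<a_s^2/N$. Step 2 gives

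$$
D_t\le\frac{a_s^2}N+2\le\frac{\delta^4a_t^2}{L^2}+2.
$$

The choice of $R'$ now yields $|D_t|\le\delta^4a_t^2/L$. By induction, Parts 1 and 2 hold.

**Step 4: cold intervals are short.** Let $[s,t)$ be cold. For integers $l\ge0$, put $I_l=\{i\in[s,t):e^l\le a_i<e^{l+1}\}$. Apply Part 2 from the first element of $I_l$ to one step after its last element. This gives

$$
\sum_{i\in I_l}\nu_i\big(\tau_i+w(x_i)\big)\le C.
$$

We always have $\nu_i\tau_i\ge\eta_t^{3/2}a_i^{2L-3}$, so $|I_l|\le C\eta_t^{-3/2}e^{-(2L-3)l}$.

If $a_i\le\lambda_j$, the $j$-th term of $w$ gives $\nu_iw(x_i)\ge\kappa\eta_t/(j^2\lambda_ja_i)$. Hence $|I_l|\le Cj^2\lambda_je^l/\eta_t$ when $e^{l+1}\le\lambda_j$.

Sum the second bound over these $l$ and the first over the remaining $l$. This proves Part 3. ∎

### D.5 Proof of Theorem 4.1

Take $\lambda_j=2^j$ and $0<\alpha<1-1/(2L)$. Use $H=\infty$ for decaying stepsizes and $H=T$ for constant ones. In both cases (12) tends to one. Choosing $\lambda_j\asymp\eta_t^{-1/(4L-2)}$ in Proposition D.3 shows that a cold interval $[s,t)$ has length at most

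$$
C\eta_t^{-2L/(2L-1)}\log^2(1/\eta_t).\tag{13}
$$

**Constant stepsizes.** Both (13) and $t_0$ are $o(T)$. So $\tau_s>\tau_-$ for some $s\in[t_0,T/2]$. Part 1 of the proposition gives $\tau_t\ge10^{-5}\tau_-$ on $[T/2,T]$.

**Decaying stepsizes.** Now (13) is $o(t)$, so $\tau_s>\tau_-$ for arbitrarily large $s$. Fix such an $s$, and suppose $t>s$ is the first later time with $\tau_t<\tau_-/20$. Let $s'\in[s,t)$ be the last time with $\tau_{s'}>\tau_-$.

We have $\nu_i\ge\eta_i$ and $\log(\eta_i/\eta_{i+1})\le1/(i+1)$. Part 2 of the proposition therefore gives

$$
\log\frac{\tau_t}{\tau_{s'+1}}\ge\sum_{s'<i<t}\Big(\frac{\kappa\tau_-\eta_i}{40}-\frac1{2(i+1)}\Big)-2\ge-2
$$

if $s$ is large, because $(i+1)\eta_i\to\infty$. Also $\tau_{s'+1}\ge0.9\tau_-/\sqrt2$. Hence $\tau_t>\tau_-/20$, a contradiction.

**Conclusion.** In both cases, $10^{-5}\tau_-\le\tau_t\le9\tau_+$ on $[T/2,T]$ for large $T$. The states are good and $a_T$ is large, so $\|V_T\|\asymp a_T$. This proves the first bound in (3).

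The conditions in (2) imply $\Pr(|\xi|\ge1/2)\ge3/16$. By the strong law of large numbers, for all large $T$, at least $T/13$ indices $t\in[T/2,T-1)$ have $|\xi_t|\ge1/2$. For each of them, Lemma D.2 gives $|y_t|+|y_{t+1}|\ge\tau_t^2/4$. By (6),

$$
J(V_t)\ge\frac{y_t^2}4,\qquad\|\nabla J(V_t)\|\ge\frac{a_t^{L-1}|y_t|}2=\frac{\tau_t|y_t|}{2\sqrt{\eta_t}}.\tag{14}
$$

Summing over these indices and using $\eta_t\le2\eta_T$ proves the other two bounds. ∎

### D.6 Proof of Theorem 4.2

Choose $T_j\to\infty$ such that $\Gamma_j:=T_j^{2L-1}\gamma_{T_j}^{2L}\ge j^{6L}$. Put $\lambda_j^2=T_j\gamma_{T_j}/j^3$. Then $\lambda_j^{4L}=T_j\Gamma_j/j^{6L}\ge1$. Also $T_j\gamma_{T_j}\to\infty$, so $\sum\gamma_t=\infty$.

Since $\gamma_t=\mathcal O(1/\log^2t)$, the probability (12) with $H=\infty$ tends to one as $c\downarrow0$. On that event, a cold interval $[s,T_j)$ has length at most

$$
CT_j\big(c^{-1}j^{-1}+c^{-3/2}j^{3L-9/2}\Gamma_j^{-1/2}\big)=o(T_j).
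$$

Thus $\tau_t>\tau_-$ infinitely often. By the conditional Borel–Cantelli lemma, almost surely infinitely many of these times have $|\xi_t|\ge1/2$. Lemma D.2 and (14) give $\limsup J(V_t)>0$.

Since $\eta_t\to0$, the sequence $a_t$ is unbounded. Part 1 of Proposition D.3 then gives $a_t\to\infty$ and $x_t\to\infty$. If $\liminf\|\nabla J(V_t)\|=0$, then $y_t\to0$ along a subsequence by (14), and so $\liminf J(V_t)=0$ by (6). The two requirements of Definition 2.1 cannot both hold. ∎

### D.7 Proof of Theorem 4.3

Sufficiency follows from Theorem 3.1 and $\sum\gamma_t=\infty$.

Suppose $\gamma_t$ is not $\mathcal O(t^{-3/4})$. If $\sum\gamma_t^3<\infty$, monotonicity gives $\gamma_t=\mathcal O(t^{-1/3})$, and Theorem 4.2 applies.

If $\sum\gamma_t^3=\infty$, we modify the scalar example of Wang et al. (2026). Let $m=n=r=1$ and $A_0=B_0=1$. Take

$$
F(W;\xi)=\tfrac12(W-2)^2+\xi W,\qquad\xi=\tfrac12-Y,\qquad\Pr(Y>z)=(1+z)^{-3}\quad(z\ge0).
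$$

Assumptions 1–3 hold. Both factors equal $a_t$, where

$$
a_{t+1}=a_t\big(1-\eta_t(a_t^2-2+\xi_t)\big).
$$

Almost surely $a_t\ne0$ for all $t$, since $\xi$ has a density. The second Borel–Cantelli lemma gives $\limsup\eta_tY_t=\infty$ almost surely.

Let $\eta_0\le1/10$, and suppose that such a run converges. The limit of $J(V_t)$ is then a critical value, either $0$ or $2$, so eventually $a_t^2\le5$. In this range $a_{t+1}/a_t\ge1/2$, and $a_{t+1}/a_t\ge1$ when $a_t^2\le1$. So $|a_t|$ stays bounded away from zero. But then $\limsup\eta_tY_t=\infty$ makes $a_t$ unbounded, a contradiction. The probability of convergence is therefore zero for all small $c$. ∎
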